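# ON THE WIDTH OF THE RANK GAP FOR MIXTURES OF INDEPENDENT DISTRIBUTION LAWS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study representations of the joint law of finitely many categorical variables as a mixture of independent laws. Kovtun, Akushevich and Yashin proved that if a stable distribution has a $k$-stable supporting subspace, then every stable representation with another supporting subspace has rank greater than $k$. We show that this bound cannot be raised in general, but that a wider gap holds generically. Take any $k$-stable supporting subspace of dimension $K$, with $k\ge3$, and a generic mixing measure on it. Then every stable representation with another supporting subspace fails to be 3-stable and has rank at least $\max(K+k-2,\ n_0-K+2)$. Here $n_0$ counts the variables whose law is not constant on the subspace. For binary variables, none with constant law, and all $K,k\ge3$, we find the best possible bound, both for generic and for arbitrary mixing measures.

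**Keywords and phrases:** Latent structure analysis; mixed distributions; identifiability; rank gap; stability

## 1. Introduction

Linear latent structure (LLS) analysis [8] describes the answers to a questionnaire by a mixture of product distributions. The mixing measure is assumed to lie in a linear subspace, the *supporting subspace*, whose dimension is the *rank* of the model. One joint law usually has many mixing measures, so a model of small rank is convincing to the extent that its alternatives have much larger rank.

Kovtun, Akushevich and Yashin [9] proved a gap of this kind. A subspace is *$k$-stable* if its dimension survives the deletion of any $k$ variables. Their Theorem 4.18 says that, for a stable distribution with a $k$-stable supporting subspace, every stable alternative with a different subspace has rank at least $k+1$. They leave open whether that rank can occur. The bound does not grow with the rank $K$ of the true model, and for $K>k$ it does not exclude alternatives of the same rank.

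This article determines how far the gap extends.

- The rank $k+1$ does occur, so the bound of [9] is optimal as stated.
- On every $k$-stable supporting subspace with $k\ge3$, a generic mixing measure obeys the bound $K+k-2$. It also has no 3-stable alternative with a different subspace, of any rank.
- For binary variables whose laws all vary over the subspace, and $K,k\ge3$, we compute the optimal bounds in terms of $K$, $k$ and the number $n$ of variables.

The subspace need not be in general position, and no genericity is asked of the alternative.

Earlier results concern mainly alternatives of the same size. Theorem 4.4 of [8] gives almost sure identifiability for $K\le(n+1)/2$ in the binary case. Theorem 4.12 of [9] requires nondegenerate minors of size $K$ in the visible part of the moment matrix. At the level of second moments the problem is that of factor analysis, where one has the row deletion condition of Anderson and Rubin [2] and generic uniqueness below the Ledermann bound [4]. The latter corresponds to a stability level of order at least $\sqrt n$. Higher moments are used in [1] for a fixed number of latent classes and in [3] for independent factors. We make neither assumption. The idea that higher moments can identify linear relations which Gaussian moments leave undetermined goes back to Geary [7] and Reiersøl [11].

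Section 2 formulates the problem, and Section 3 develops the linear algebra of two measures with the same mixture. Section 4 proves the lower bounds. Section 5 derives consequences for moments. The constructions that attain the bounds are collected in Section 6, and Section 7 discusses the scope of the results.

## 2. The problem

Let $X_j$ take values in $\{1,\dots,L_j\}$, for $j=1,\dots,n$. An independent distribution $\mathrm P_\beta$ is given by the vector $\beta=(\beta_{jl})$ of probabilities $\beta_{jl}=\mathrm P_\beta(X_j=l)$. These vectors form a polytope $\Pi$. The coordinates with first index $j$ form *block* $j$.

A *mixing measure* is a probability measure $\mu$ on $\Pi$, and its mixture is $\mathrm P_\mu=\int \mathrm P_\beta\,\mu(d\beta)$. As in [9], $\mathcal L(\mu)$ is the linear span of the support of $\mu$, and $\operatorname{rank}(\mu)=\dim\mathcal L(\mu)$. The measure and its subspace are *$k$-stable* if deleting any $k$ blocks is injective on $\mathcal L(\mu)$. *Stable* means 1-stable. A measure is *essential* if its rank is least among those with the same mixture.

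A *signed mixing measure* is a compactly supported signed measure of total mass one on the affine hull of $\Pi$. Its mixture, subspace, rank and stability are defined in the same way.

Let $V_j$ be the space of vectors supported in block $j$ with coordinate sum zero. Put $V_J=\bigoplus_{j\in J}V_j$ and $V=V_{\{1,\dots,n\}}$. The *direction space* of $\mu$ is $U=\mathcal L(\mu)\cap V$. If $m$ is the mean of $\mu$, then $\mathcal L(\mu)=\mathbb Rm\oplus U$. All block sums of a vector of $\mathcal L(\mu)$ are equal. Hence, for $k<n$,
$$\mu\text{ is }k\text{-stable}\iff U\cap V_J=0\ \text{ whenever }|J|\le k. \tag{2.1}$$
A variable $X_j$ is *informative* if the projection of $U$ to $V_j$ is nonzero. We write $n_0$ for the number of informative variables.

**Definition 2.1.** A *rival* of a mixing measure $\mu$ is a signed mixing measure $\mu'$ with $\mathrm P_{\mu'}=\mathrm P_\mu$ and $\mathcal L(\mu)\not\subseteq\mathcal L(\mu')$.

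We exclude subspaces containing $\mathcal L(\mu)$ because they can arise simply from adding noise to one block ([9], Example 6.8). Every stable mixing measure with the same mixture and a different subspace is a rival (Prop. 3.2).

The generic measures on a subspace will be those whose moments avoid the zeros of a certain polynomial. They form an open dense set. Our main results are the following.

**Theorem [semi-formal version of Thm. 4.6].** *Let $\mu$ be generic on a $k$-stable subspace of dimension $K$, with $k\ge3$. Then no rival is 3-stable, and every rival has rank at least $\max(K+k-2,\ n_0-K+2)$.*

**Theorem [semi-formal version of Thm. 4.7].** *For $n$ informative binary variables and $K,k\ge3$, this bound is optimal if $n=K+k-1$. For larger $n$, the optimal bound is $\max(K+k-1,\ n-K+2)$.*

## 3. Visible polynomials

Fix a mixing measure $\mu$ of rank $K\ge2$, with direction space $U$ of dimension $d=K-1$. Let $\mu'$ be a signed mixing measure with the same mixture and with direction space $U'$. The two measures have the same mean $m$, and we regard them as laws of $x=\beta-m$. They are then carried by $U$ and $U'$, and $\mu'$ is a rival exactly when $U\not\subseteq U'$. The covariance of $\mu$ is nondegenerate on $U$.

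A polynomial on $V$ is *visible* if it has degree at most one in each block. Its integral is a linear combination of probabilities of the mixture, so it is the same for $\mu$ and $\mu'$. In particular,
$$\int f\,d\mu=0\quad\text{for every visible }f\text{ that vanishes on }U'. \tag{3.1}$$

Write a linear form on $V$ as $w=\sum_jw_j$, where $w_j$ depends only on block $j$. Let $E=U^*$, and let $E_j\subseteq E$ consist of the restrictions of forms that depend only on block $j$. Put
$$M=U+U',\qquad e=\dim M-\dim U',\qquad M_J=M\cap V_J,\qquad\rho_J=\dim M_J .$$
Let $H_J\subseteq E$ consist of the restrictions to $U$ of the linear forms that vanish on $U'+V_J$, and put $h_J=\dim H_J$. We omit braces and commas in subscripts.

**Proposition 3.1.** *Let $I$ and $J$ be disjoint. For $j\notin I$ put $\delta_j=\rho_{I\cup j}-\rho_I$. Then*
$$\rho_{I\cup J}\ \ge\ e-h_I+\sum_{j\in J}\delta_j,\qquad\delta_j\ge h_I-h_{I\cup j},\qquad\delta_j\ge\rho_j. \tag{3.2}$$

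**Proof**—We have $h_I=\dim(M+V_I)-\dim(U'+V_I)$. Since $M\cap(U'+V_I)=U'+M_I$, this gives
$$h_I=\dim M-\dim(U'+M_I).$$
Hence $\rho_I\ge e-h_I$ and $\delta_j\ge h_I-h_{I\cup j}$. Deleting the blocks in $I$ embeds $M_{I\cup j}/M_I$ in $V_j$, and the image contains $M_j$. So $\delta_j\ge\rho_j$, and these quotients are independent for different $j$. Therefore $\rho_{I\cup J}\ge\rho_I+\sum_{j\in J}\delta_j$. ∎

**Proposition 3.2.** *(a) If $\mu$ is $k$-stable and $\mu'$ is a rival, there is a set $T$ of at least $k+1$ informative variables with $\rho_j\ge1$ for all $j\in T$.*

*(b) If $\mu'$ is a stable probability measure and $U\subseteq U'$, then $U=U'$.*

**Proof**—For a linear form $w$ put
$$z_j=\int w_j(x)\,x\ d(\mu-\mu')\in M .$$
The coordinates of $z_j$ outside block $j$ are integrals of visible polynomials, so they vanish. Thus $z_j\in M_j$.

(a) Take $w$ vanishing on $U'$ but not on $U$, and let $v=\int w(x)\,x\,d\mu\in U$. Then $w(v)>0$ and $v=\sum_jz_j$. Let $T$ be the set of nonzero blocks of $v$. By (2.1), $|T|\ge k+1$.

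(b) Here $M_j=U'\cap V_j=0$, so $z_j=0$ for all $w$ and $j$. The two covariance matrices coincide, and their ranges are $U$ and $U'$. ∎

The first assertion below recovers the bound of [9].

**Corollary 3.3.** *If $\mu$ is $k$-stable, every rival satisfies $\operatorname{rank}(\mu')\ge K+k-e\ge k+1$. If also $n_0\ge K+k$, then $\operatorname{rank}(\mu')\ge k+2$.*

**Proof**—Take $J\subseteq T$ with $|J|=k$. Then $\rho_J\ge k$ and $M_J\cap U=0$, so $\dim M\ge d+k$. Since $e\le d$, the first assertion follows. So does the second, unless $e=d$.

If $e=d$, then $H_\emptyset=E$, so the vector $v$ above can be any nonzero vector of $U$. Choose it nonzero in all informative blocks. Then $\dim M\ge n_0$, and $\dim U'\ge n_0-d\ge k+1$. ∎

## 4. Identifiability of the supporting subspace

Fix a supporting subspace $\mathcal L$ of dimension $K\ge2$. The spaces $U$, $E$ and $E_j$ depend only on $\mathcal L$. Let $D=\max(4,K)$, and let $\Phi$ be the dual of
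$$\operatorname{Sym}^2E\oplus\dots\oplus\operatorname{Sym}^DE .$$
The central moments of a mixing measure $\mu$ carried by $\mathcal L$ define $\varphi_\mu\in\Phi$ by $\varphi_\mu(f)=\int f(x)\,d\mu$.

For each informative variable fix a nonzero $\gamma_j\in E_j$. Let $u=\max_j\dim E_j$, and call $X_j$ *leading* if $\dim E_j=u$. Whenever we single out a leading variable, we number it 1 and put $G=E_1$.

For pairs $a=(a',a'')$ and $b=(b',b'')$ in $E\times E$, put
$$a\wedge b=a'b''-a''b'\in\operatorname{Sym}^2E .$$
If $b'$ and $b''$ are linearly independent, unique factorization shows that
$$a\wedge b=0\iff a\in\mathbb Rb. \tag{4.1}$$

We use two choices of a space $F$ of multipliers and a cone $Z\subseteq E\times E$:

- **(A)** $F=\mathbb R+G+\gamma_iG$ for an informative $i\ne1$, and $Z=\bigcup_j(E_j\times E_j)$;
- **(B)** $F=\mathbb R+G$, and $Z=\bigcup_j\{(\alpha'\eta,\alpha''\eta):\alpha',\alpha''\in\mathbb R,\ \eta\in E_j\}$.

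The dimension of $Z$ is at most $2u$ in case (A), and at most $u+1$ in case (B).

**Definition 4.1.** A functional $\varphi\in\Phi$ is *exceptional* if, for some leading variable and one of these choices, there is $b=(b',b'')$ such that:

1. $b'$ and $b''$ are linearly independent modulo $G$;
2. $\varphi$ vanishes on $Gb'+Gb''$;
3. $b$ is a sum of elements of $Z\cap S$, where
$$S=\{a\in E\times E:\ \varphi(f\cdot(a\wedge b))=0\text{ for all }f\in F\}.$$

The next proposition is the main step. We shorten the sum in condition 3 until each further summand imposes at least as many conditions on $\varphi$ as it has parameters. This is why no general position assumption on the spaces $E_j$ is needed.

We use two standard facts ([6], Sects. 2.8 and 9.3). A semialgebraic set has the same dimension as its Zariski closure. If all fibres of a semialgebraic surjection $A\to B$ have dimension at most $q$, then $\dim A\le\dim B+q$; the reverse inequality holds if they all have dimension at least $q$.

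**Proposition 4.2.** *The exceptional functionals lie in an algebraic subset of $\Phi$ of codimension at least 3.*

**Proof**—Fix the leading variable and the pair $(F,Z)$; there are finitely many choices. Let $\varphi$ and $b$ be as in Definition 4.1.

Among the summands of $b$, choose a basis of their span modulo $G\times G$, and expand $b$ in it. After dropping zero terms and rescaling, we obtain
$$b=a_0+a_1+\dots+a_r,\qquad1\le r\le2d .$$
Here $a_1,\dots,a_r\in Z\cap S$ are independent modulo $G\times G$, and $a_0\in G\times G$. Since $S$ is a linear space containing $b$, also $a_0\in S$. Put $\kappa=0$ if $a_0=0$, and $\kappa=1$ otherwise.

Now fix $r$ and $\kappa$. Let $A$ be the set of all tuples $(a_0,\dots,a_r)\in(G\times G)\times Z^r$ with this value of $\kappa$, with $a_1,\dots,a_r$ independent modulo $G\times G$, and with sum $b$ satisfying condition 1. It is semialgebraic, and
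$$\dim A\le r\dim Z+2u\kappa .$$
We count the linear conditions that a tuple in $A$ imposes on $\varphi$. Let $R$ be the span of $a_0\wedge b,\dots,a_r\wedge b$. Let $\mathfrak g$ be the ideal generated by $G$ in the polynomial ring $\operatorname{Sym}E$.

*Degree two.* By (4.1), applied in $E/G$, there are $q_1,\dots,q_{r-1}\in R$ independent modulo $\mathfrak g$. The space $Gb'+Gb''$ lies in $\mathfrak g$ and has dimension $2u$. This gives $2u+r-1$ conditions.

*Degree three.* Let $g_1,\dots,g_u$ be a basis of $G$. The module $\mathfrak g/\mathfrak g^2$ is free over $\operatorname{Sym}(E/G)$ with this basis. Hence the products $g_lq_s$ are independent modulo $\mathfrak g^2$. If $\kappa=1$, then $q_0=a_0\wedge b$ lies in $\mathfrak g$ and is nonzero by (4.1). The products $g_lq_0$ are then $u$ independent elements of $\mathfrak g^2$. Thus $\dim GR\ge u(r-1+\kappa)$.

*Degree four.* In case (A), $\varphi$ also vanishes on $\gamma_iGR$, which has the same dimension as $GR$.

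Conditions in different degrees are independent. Their total number is therefore at least
$$\begin{aligned}2u+r-1+2u(r-1+\kappa)&\ \ge\ 2ur+2u\kappa&&\text{in case (A)},\\ 2u+r-1+u(r-1+\kappa)&\ \ge\ (u+1)r+2u\kappa-1&&\text{in case (B)}.\end{aligned}$$
In both cases it is at least $\dim A-1$. So the set of pairs (tuple, $\varphi$) satisfying the conditions has dimension at most $\dim\Phi+1$.

The group $GL_2(\mathbb R)$ acts on the two components of all the $a_s$ simultaneously. It preserves $A$ and the span of $b',b''$, and it multiplies each $a_s\wedge b$ by the determinant. It therefore preserves the conditions on $\varphi$. The action is free, because $b'$ and $b''$ are independent. Hence the nonempty fibres of the projection to $\Phi$ have dimension at least 4, and its image has dimension at most $\dim\Phi-3$. Finally, there are finitely many choices of $r$ and $\kappa$. ∎

**Definition 4.3.** Let $\Delta$ be the product of the following polynomials on $\Phi$:

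1. a fixed nonzero polynomial that vanishes at all exceptional functionals;
2. the determinant of the quadratic form $\ell\mapsto\varphi(\ell^2)$ on $E$;
3. for each choice of informative variables $j_1<\dots<j_d$, the determinant of the linear map
$$E\to\mathbb R^d,\qquad\ell\mapsto\big(\varphi(\gamma_{j_1}\cdots\gamma_{j_s}\,\ell)\big)_{s=1,\dots,d}. \tag{4.2}$$

A mixing measure $\mu$ carried by $\mathcal L$ is *generic* if $\Delta(\varphi_\mu)\ne0$.

The components of (4.2) involve moments of different orders, so they can be prescribed independently. Hence $\Delta$ is not the zero polynomial. The second factor ensures that $\mathcal L(\mu)=\mathcal L$ for generic $\mu$.

**Proposition 4.4.** *Generic measures are weakly open and dense among the mixing measures carried by $\mathcal L$. Lebesgue almost every such measure with a given number $N\ge\binom{d+D}{D}$ of atoms is generic.*

**Proof**—The quantity $\Delta(\varphi_\mu)$ is a nonzero polynomial in the moments of orders $1,\dots,D$, taken in affine coordinates on the $d$-dimensional polytope $\Pi\cap\mathcal L$. This gives openness.

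The moment vectors form a convex set. It has nonempty interior, because no nonconstant polynomial is constant on the polytope. So some $\mu_1$ is generic. For any $\mu$, the measure $(1-s)\mu+s\mu_1$ is then generic for all but finitely many $s\in[0,1]$. This gives density.

By Carathéodory's theorem, $\mu_1$ can be taken to have at most $\binom{d+D}{D}$ atoms. Thus $\Delta(\varphi_\mu)$ is a nonzero polynomial in the positions and weights of $N$ atoms. ∎

**Proposition 4.5.** *Let $\mu$ be generic, let $\mu'$ be a signed mixing measure with the same mixture, and let $X_1$ be leading. Then:*

*(a) $h_{1i}\le1$ for every informative $i\ne1$;*

*(b) if $h_1=2$, then $h_{1j}=0$ for some $j\neq1$.*

**Proof**—Let $I=\{1,i\}$ in (a) and $I=\{1\}$ in (b), and use the choices (A) and (B) respectively. Suppose that $h_I\ge2$. Take linear forms $w',w''$ vanishing on $U'+V_I$ whose restrictions $b',b''$ to $U$ are independent.

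By (3.1), $\varphi_\mu$ vanishes on $Gb'+Gb''$. If a combination $\ell$ of $b'$ and $b''$ lies in $G$, then $\varphi_\mu(\ell^2)=0$, so $\ell=0$. Thus conditions 1 and 2 of Definition 4.1 hold.

For $j\notin I$, let $a_j\in E_j\times E_j$ be the restriction of $(w'_j,w''_j)$. Then $b=\sum_{j\notin I}a_j$. The polynomial
$$w'_jw''-w''_jw'=\sum_{l\notin I\cup j}\big(w'_jw''_l-w''_jw'_l\big)$$
is visible, vanishes on $U'$, and involves no block in $I$. It remains visible after multiplication by a visible polynomial in the blocks of $I$. By (3.1), $a_j\in S$. In case (a) this makes $\varphi_\mu$ exceptional, a contradiction.

In case (b), suppose that every $H_{1j}$ with $j\ne1$ contains a nonzero form $\ell_j$. Since $b',b''$ span $H_1$, we can write $\ell_j=\alpha'b''-\alpha''b'$. For $\eta\in E_j$ we have
$$(\alpha'\eta,\alpha''\eta)\wedge b=\eta\,\ell_j .$$
The form $\ell_j$ extends to a form vanishing on $U'+V_{1j}$, so (3.1) gives $(\alpha'\eta,\alpha''\eta)\in S$.

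Complete $(\alpha',\alpha'')$ to a basis of $\mathbb R^2$, and expand $a_j\in\mathbb R^2\otimes E_j$ in this basis. This writes $a_j$ as a sum of two elements of $Z$. The first lies in $S$, and hence so does the second. Again $\varphi_\mu$ is exceptional, a contradiction. ∎

**Theorem 4.6.** *Let $\mathcal L$ be a $k$-stable supporting subspace of dimension $K\ge2$, with arbitrary numbers of categories $L_j$. Let $\mu$ be generic on $\mathcal L$, and let $\mu'$ be a rival of $\mu$.*

*(a) If $k\ge2$, then $\mu'$ is not 3-stable.*

*(b) If $k\ge3$, then $\operatorname{rank}(\mu')\ge K+k-2$.*

*(c) For every $k$, $\operatorname{rank}(\mu')\ge n_0-K+2$.*

**Proof**—Let $k\ge2$. Take a leading variable $X_1$ and the set $T$ of Proposition 3.2, so that $|T|\ge3$. We claim that some triple $J_0=\{1,i,j\}$ satisfies
$$\rho_{J_0}\ge e+1. \tag{4.3}$$
Apply (3.2) with $I=\{1\}$. It suffices to find distinct $i,j\ne1$ with $\delta_i+\delta_j\ge h_1+1$. Recall that $\delta_j\ge1$ for $j\in T\setminus\{1\}$.

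- If $h_1\le1$, take any distinct $i,j\in T\setminus\{1\}$.
- If $h_1=2$, Proposition 4.5(b) gives $j$ with $\delta_j\ge2$. Take $i\in T\setminus\{1,j\}$.
- If $h_1\ge3$, take distinct $i,j\in T\setminus\{1\}$. Proposition 4.5(a) gives $\delta_i+\delta_j\ge2(h_1-1)\ge h_1+1$.

This proves (4.3).

(a) The space $U'$ has codimension $e$ in $M$. By (4.3) it meets $M_{J_0}$ nontrivially, so $\mu'$ is not 3-stable.

(b) Add $k-3$ elements of $T\setminus J_0$ to $J_0$. The resulting set $J$ has $k$ elements, and $\rho_J\ge e+k-2$. Since $M_J\cap U=0$,
$$\dim U'=\dim M-e\ \ge\ d+\rho_J-e\ \ge\ d+k-2 .$$

(c) We have $H_\emptyset\neq0$ and $H_{\{1,\dots,n\}}=0$. Choose $I$ maximal with $H_I\ne0$. If $I$ contained $d$ informative variables, then by (3.1) the corresponding map (4.2) would vanish on $H_I$, contrary to genericity. So the complement $J$ of $I$ has $q\ge\max(1,\ n_0-d+1)$ elements.

By maximality, $\delta_j\ge h_I$ for every $j\in J$. Now (3.2) gives $\dim M\ge e+(q-1)h_I$. Hence $\dim U'\ge q-1\ge n_0-d$. ∎

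For binary variables $\dim V=n$, so (2.1) forces $n\ge K+k-1$.

**Theorem 4.7.** *Let $K,k\ge3$ and $n\ge K+k-1$. Consider all $k$-stable mixing measures $\mu$ of rank $K$ on $n$ binary variables, every variable being informative. The least rank of a rival of such a measure is as follows.*

| | $n=K+k-1$ | $n\ge K+k$ |
|---|---|---|
| arbitrary $\mu$ | $k+1$ | $k+2$ |
| generic $\mu$ | $K+k-2$ | $\max(K+k-1,\ n-K+2)$ |

*Each value is attained by a stable probability measure. Each value in the second row is attained for a nonempty open set of measures $\mu$ on a suitable subspace.*

The last assertion means that the second row cannot be improved by choosing another dense class of measures as generic.

**Proof**—Attainment is shown in Examples 6.4 and 6.5. By Corollary 3.3 and Theorem 4.6, it remains to prove the bound $K+k-1$ for generic $\mu$ and $n\ge K+k$.

Every variable is leading. Number any one of them 1, and use (3.2) with $I=\{1\}$. Since $\dim V_j=1$, we have $\delta_j\le1$, and so $h_{1j}\ge h_1-1$ for all $j\neq1$. Proposition 4.5 then excludes both $h_1\ge3$ and $h_1=2$. Thus $h_i\le1$ for every $i$, and
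$$1\ge\rho_i\ge e-1\quad\text{for every }i .$$
If $e=1$, apply Corollary 3.3. Otherwise $e=2$ and $M=V$, so $\operatorname{rank}(\mu')=n-1\ge K+k-1$. ∎

## 5. Identifiability of moments

For finitely many variables, [9] obtains identifiability by restricting the rank of the alternatives. For generic measures, 3-stability can replace that restriction.

**Theorem 5.1.** *Let $\mu$ be generic on a $k$-stable subspace of dimension $K\ge2$, with $k\ge3$. Let $\mathrm P_{\mu'}=\mathrm P_\mu$, where $\mu'$ is either a 3-stable mixing measure of any rank or a signed mixing measure of rank at most $K$. Then $\mathcal L(\mu')=\mathcal L(\mu)$, and the two measures have the same moments up to order $k+1$. In particular, $\mu$ is essential.*

**Proof**—By Theorem 4.6, $\mu'$ is not a rival, so $U\subseteq U'$. Equality follows from Proposition 3.2(b) in the first case, and from dimensions in the second.

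The rest is the argument of Theorem 5.3 in [9]. By (2.1), every linear form on $U$ has an extension that avoids any $k$ given blocks. By induction on the number of factors, a product of at most $k+1$ linear forms on $U$ is the restriction of a visible polynomial. ∎

## 6. Examples

All variables in this section are binary. We use the coordinates $x_j=\beta_{j1}-\tfrac12$. Then $\Pi$ is a cube about the origin of $V=\mathbb R^n$, and the visible polynomials are the multi-affine ones.

An $r$-dimensional subspace of $\mathbb R^t$ is *uniform* if its projection to every set of $r$ coordinates is bijective. Equivalently, each of its nonzero vectors has more than $t-r$ nonzero coordinates. Uniformity is preserved by orthogonal complements, by invertible diagonal maps, by deleting a coordinate, and by restricting to a coordinate hyperplane. Almost every subspace of a uniform subspace is uniform.

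We need three preparatory statements.

**Proposition 6.1.** *Let $N\subset\mathbb R^t$ be uniform of dimension $c$, where $1\le c<t\le n$. There are a uniform complement $N'$ of $N$ and centred, finitely supported random vectors $\omega\in N$ and $\omega'\in N'$ such that $\mathbb Ef(\omega)=\mathbb Ef(\omega')$ for every multi-affine $f$. Moreover, no nonzero polynomial of degree at most $n$ on $N$ vanishes on the support of $\omega$, and likewise for $N'$ and $\omega'$.*

**Proof**—Let $B$ be the diagonal matrix with $c$ entries $-1$ followed by $t-c$ entries $\varepsilon>0$. For small $\varepsilon$, the form $B$ is negative definite on $N$. Its $B$-orthogonal complement $N'=(BN)^\perp$ is uniform, and $B$ is positive definite on $N'$.

Choose bases $(v_s)$ of $N$ and $(v'_s)$ of $N'$, orthonormal for $-B$ and $B$ respectively. Then
$$\sum_sv'_s{v'_s}^{\mathsf T}-\sum_sv_sv_s^{\mathsf T}=B^{-1},$$
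which is diagonal. Put $\omega=\sum\theta_sv_s$ and $\omega'=\sum\theta_sv'_s$. Here the $\theta_s$ are independent and follow the Gauss–Hermite quadrature law with $n+1$ nodes, whose moments up to order $2n+1$ are standard normal.

By the Isserlis–Wick formula, the expectation of a product of distinct coordinates depends only on the off-diagonal covariances. These agree for $\omega$ and $\omega'$. Both supports are grids with $n+1$ points in each direction, which gives the last assertion. ∎

**Proposition 6.2.** *Let $U'\subseteq M\subseteq\mathbb R^n$ be subspaces. Let $\mu'$ be a finitely supported mixing measure on $U'$, with atoms in the open cube. Assume that:*

1. *no nonzero polynomial of degree at most $n$ on $U'$ vanishes at all atoms;*
2. *a multi-affine $f$ vanishes on $M$ whenever it vanishes on $U'$ and*
$$\int\ell\,\partial_qf\,d\mu'=0\quad\text{for all }q\in M\text{ and all affine functions }\ell. \tag{6.1}$$

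*Then every mixing measure on $M$ whose mixture is sufficiently close to $\mathrm P_{\mu'}$ shares its mixture with a mixing measure whose direction space has dimension $\dim U'$ and lies in a prescribed neighbourhood of $U'$.*

**Proof**—Let $\mathcal F$ be the space of restrictions of multi-affine polynomials to $M$. Vary the weights of $\mu'$ freely, and move its atoms by an affine map of $M$ close to the identity. Integration gives a smooth map from these parameters to $\mathcal F^*$.

Suppose that $f\in\mathcal F$ annihilates the image of its derivative at $\mu'$. Varying the weights shows that $f$ vanishes at the atoms, hence on $U'$. The maps $x\mapsto x+s\,\ell(x)q$ give (6.1). So $f=0$, and the derivative is onto.

The image of every neighbourhood of the initial parameters therefore contains a neighbourhood of the initial value. The weights stay positive and the atoms stay in the cube. Since $1\in\mathcal F$, matching a probability measure forces total mass one. ∎

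The next fact belongs to the theory of spaces spanned by products of linear forms [5, 10]. We include its short proof.

**Proposition 6.3.** *A homogeneous multi-affine polynomial of degree greater than $c$ that vanishes on a uniform subspace $U'\subseteq\mathbb R^n$ of codimension $c$ is zero.*

**Proof**—The cases $c=0$ and $c=n$ are immediate. Otherwise use induction on $n$. Write the polynomial as $g+x_nh$, with $g$ and $h$ free of $x_n$.

The space $U'\cap\{x_n=0\}$ is uniform of codimension $c$ in $\mathbb R^{n-1}$, so $g=0$. Since $x_n$ is not identically zero on $U'$, the polynomial $h$ vanishes on the projection of $U'$ to $\mathbb R^{n-1}$. That projection is uniform of codimension $c-1$, so $h=0$. ∎

In both examples $d=K-1$, and $\mu$ and $\mu'$ are the laws of
$$\lambda(\zeta+\omega)\quad\text{and}\quad\lambda(\zeta+\omega'). \tag{6.2}$$
Here $\omega,\omega'$ come from Proposition 6.1, and $\zeta$ is centred, finitely supported and independent of them. The number $\lambda>0$ is small enough to put all atoms in the open cube. Conditioning on $\zeta$ shows that $\mathrm P_\mu=\mathrm P_{\mu'}$.

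### Example 6.4 (the bounds for $n=K+k-1$ are attained)

Let $k\ge1$, and let $U\subset\mathbb R^n$ be any uniform subspace of dimension $d=n-k\ge1$. Fix $1\le c\le d$ and a uniform $N\subseteq U$ of dimension $c$. Apply Proposition 6.1 with $t=n$, and put $U'=N'$. Then $U=N\oplus(U\cap U')$. Let the support of $\zeta$ span $U\cap U'$.

The measures (6.2) have direction spaces $U$ and $U'$. So $\mu$ is $k$-stable of rank $K$, all variables are informative, and $\mu'$ is a $c$-stable rival of rank $K+k-c$.

*Arbitrary measures.* For $c=d$ the rival has rank $k+1$. If $K\le k$, then $\mu$ is essential by Corollary 3.3. By Corollary 4.17 of [9], an essential $K$-stable measure of rank $K$ has a stable mixture. Thus the hypotheses of Theorem 4.18 in [9] hold, and its bound is attained for all $2\le K\le k$.

*An open set of measures.* Let $K\ge3$ and $c=2$. We verify the assumptions of Proposition 6.2 with $M=\mathbb R^n$. The first follows from Proposition 6.1.

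For the second, let $f$ be multi-affine, vanish on $U'$ and satisfy (6.1). Its homogeneous components also vanish on $U'$. By Proposition 6.3,
$$f(x)=a^{\mathsf T}x+x^{\mathsf T}Qx,$$
where $Q$ is symmetric with zero diagonal. Since $\mu'$ is centred, (6.1) with $\ell=1$ gives $a=0$. With $\ell(x)=q^{\mathsf T}Qx$ it gives $QU'=0$.

Thus $Q$ defines a quadratic form on the plane $\mathbb R^n/U'$. This form vanishes at the images of the $n\ge3$ coordinate vectors, which are pairwise independent. Hence $Q=0$.

Uniformity of $U'$ and the relation $U\not\subseteq U'$ are open conditions. So every mixing measure on $U$ that is weakly close to $\mu$ has a 2-stable rival of rank $K+k-2$.

It follows that "3-stable" cannot be replaced by "2-stable" in Theorem 4.6(a), however large $k$ is. For $k=2$ the rival has rank $K$, so Theorem 5.1 fails for $k=2$.

### Example 6.5 (the bounds for $n\ge K+k$ are attained)

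Let $K\ge3$ and $k\ge1$. Choose $t$ with $d+k-1\le t\le n-2$, and put
$$M=\{x\in\mathbb R^n:\ x_{t+1}=\dots=x_n\}.$$
Write $y$ for the common value of the last $n-t$ coordinates. Identify $M$ with $\mathbb R^{t+1}$, and its hyperplane $y=0$ with $\mathbb R^t$.

Let $U$ be a uniform $d$-dimensional subspace of $\mathbb R^{t+1}$. Its nonzero vectors have more than $t+1-d\ge k$ nonzero coordinates, and no coordinate vanishes on $U$.

Fix $1\le c\le d-1$ and a $c$-dimensional subspace $N\subseteq U\cap\mathbb R^t$ that is uniform in $\mathbb R^t$. Take $N',\omega,\omega'$ from Proposition 6.1. Choose $z\in U$ with $y(z)=1$, and put
$$U'=N'\oplus\mathbb Rz .$$
By adding a vector of $N$ to $z$ if necessary, we ensure that $U'$ does not contain the $y$-axis. We have $M=N\oplus U'$ and $U=N\oplus(U\cap U')$.

On $U\cap U'$ choose linear coordinates, the first of which is $y$. In these coordinates let $\zeta$ be the centred version of
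$$(\tau,\tau^2,\dots,\tau^{d-c}),$$
where $\tau$ is uniform on $\{0,\dots,n\}$. The measures (6.2) then have direction spaces $U$ and $U'$.

A nonzero vector of $U'$ either has $y\ne0$ or lies in $N'$. In both cases it has at least two nonzero coordinates in $\mathbb R^n$. So $\mu'$ is a stable rival, and its rank is $t-c+2$.

*Arbitrary measures.* Take $t=d+k-1$ and $c=d-1$. The rival has rank $k+2$.

*An open set of measures.* Take $t=\max(d+k-1,\ n-d)$ and $c=1$. Then $2\le n-t\le d$, and the rival has rank
$$t+1=\max(K+k-1,\ n-K+2).$$
We verify the assumptions of Proposition 6.2. The support of $\mu'$ contains a grid in each of $n+1$ parallel hyperplanes of $U'$. This gives the first assumption.

For the second, write $U'=\{w=0\}$ inside $M$. All $t+1$ coefficients of the linear form $w$ are nonzero. Let $f$ be multi-affine, vanish on $U'$ and satisfy (6.1). On $M$ it factors as $f=wg$. There it has degree at most one in each of $x_1,\dots,x_t$, and degree at most $n-t\le d$ in $y$. Hence $g$ is a polynomial in $y$ alone, of degree at most $d-1$.

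On $U'$ we have $\partial_qf=w(q)g(y)$. So (6.1) gives $\int\ell\,g(y)\,d\mu'=0$ for every affine $\ell$. By the choice of $\zeta$, some affine $\ell$ satisfies $\ell(\lambda\zeta)=g(y(\lambda\zeta))$. Since $\omega'$ is centred, is independent of $\zeta$, and has $y(\omega')=0$, we obtain
$$0=\int\ell\,g(y)\,d\mu'=\mathbb E\,\big[g(y(\lambda\zeta))^2\big].$$
Thus $g$ has $n+1$ roots, and $g=0$.

Stability is an open condition on the direction space. So every mixing measure on $U$ that is weakly close to $\mu$ has a stable rival of rank $t+1$. By Proposition 4.4, the open sets found here and in Example 6.4 contain generic measures. This completes the proof of Theorem 4.7.

## 7. Discussion

The discussion in [9] considers 100 binary variables, rank 5 and stability level 90, and leaves room for an alternative of rank 91. If all the variables are informative, Theorem 4.7 shows that the least possible rank of a rival is 92. For generic mixing measures it is 97.

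The two rows of the theorem differ more when the rank exceeds the stability level. For $n=100$, $K=60$ and $k=30$, a special measure can have a rival of rank 32, and so need not be essential. A generic measure has no rival of rank below 89.

The results also cover distributions that are not stable in the sense of [9]. For binary variables, the rows of a nondegenerate visible minor of size $K$ involve at least $K-1$ variables. After one more variable is deleted, at most $n-K$ remain for its columns. A stable distribution therefore has $K\le2^{n-K}$. Theorem 5.1 needs only 3-stability of the subspace and genericity of the measure, whatever $K$ is. It also shows that, under these assumptions, signed measures cannot lower the rank as they do in Example 6.11 of [9].

The examples carry over to larger numbers of categories. Splitting one outcome of each variable in fixed proportions preserves ranks and stability. So for $K,k\ge3$ and $n\ge K+k-1$ informative variables, the rank bound of Theorem 4.6 is within one of the best possible for any numbers of categories. It is exact when $n=K+k-1$.

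Three questions remain. Our bounds are optimal over the class of $k$-stable subspaces, and a particular subspace may have a wider gap. We have not shown that generic measures occur in small parametric families, such as Dirichlet laws or mixtures with exactly $K$ atoms. Finally, the proof gives no efficient procedure for recovering the subspace when the visible minors are too small to determine it.
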